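\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\Pb}{\bar{\mathbb{P}}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Hs}{\mathbf{H}_s(R)}
\newcommand{\Hn}{\mathbf{H}^+_\nu(D)}
\newcommand{\hP}{\hat\Phi}
\newcommand{\hj}{\hat\jmath}
\newcommand{\js}{j^\star}
\newcommand{\eps}{\varepsilon}

\title{The exact price of adaptation in atomic deconvolution,\\ with known or unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In atomic deconvolution, a signal that vanishes with probability $p$, and otherwise has a density $f$ of Sobolev smoothness $s$, is observed through an additive noise that is ordinary smooth of order $\nu$. When the noise law is known, Costa, Gadat, Gonnord and Risser estimate $p$ and $f$ adaptively, within logarithmic factors of the minimax rates. We determine the optimal adaptive rates, and we allow the noise law to be known only through a calibration sample. Let $N$ be the smaller of the two sample sizes. For $p$ there is a phase transition. If $s<1/2$ and $\nu\ge5/2$, the positivity of $f$ makes adaptation free and the quadratic risk is $N^{-(2s+1)/(2s+2\nu)}$. In every other case the optimal adaptive rate is $(\log N/N)^{(2s+1)/(2s+2\nu)}$. For $f$, the minimax rate $N^{-2s/(2s+2\nu+1)}$ is attained with no logarithmic loss. The estimators use neither $s$ nor $\nu$, and each rate comes with a matching lower bound.
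\end{abstract}

\section{Introduction}

\subsection{Motivation}

A flow cytometry experiment produces two samples. The first records the natural fluorescence of untreated cells. The second records the fluorescence of cells exposed to a labelled antibody, which adds a signal only on the cells that carry a given marker. One wants to recover the proportion of such cells and the law of the added signal.

Costa, Gadat, Gonnord and Risser \cite{CGGR} treated this as an atomic deconvolution problem and built estimators that do not need the smoothness of the signal. Their work leaves two questions. Their risk bounds exceed the minimax rates by logarithmic factors, which are not shown to be necessary. Their theory also takes the law of the natural fluorescence as known, although it is estimated from the first sample; they list the effect of this estimation as an open problem. We answer both questions.

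\subsection{Model}

We observe $n$ independent copies $Z_1,\dots,Z_n$ of
\[
Z=U+AX,
\]
where $U$, $A$ and $X$ are independent and:
\begin{itemize}
\item the noise $U$ has an \textbf{unknown} density $g$;
\item $A$ is a Bernoulli variable, and $p=\PP(A=0)$ is \textbf{unknown};
\item the signal $X$ has an \textbf{unknown} density $f$.
\end{itemize}
We also observe an independent calibration sample of size $m$ from $g$. The value $m=\infty$ means that $g$ is known, as in \cite{CGGR}. Throughout, $N:=n\wedge m\ge2$.

\subsection{Adaptation}

The model was introduced in \cite{vEGS,LSBM}. For known $g$, Gugushvili, van Es and Spreij \cite{GvES} obtained the minimax quadratic risks $n^{-(2s+1)/(2s+2\nu)}$ for $p$ and $n^{-2s/(2s+2\nu+1)}$ for $f$, with bandwidths that depend on $s$. See also \cite{MMB} for recent estimators of jump sizes under a known noise law. Using the method of Lepskii \cite{Lep}, Theorems 1 and 2 of \cite{CGGR} (we quote the arXiv version) give
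\begin{equation}\label{eq:old}
\E(\hat p-p)^2\lesssim(\log n)\,n^{-\frac{2s+1}{2s+2\nu}},\qquad
\E\|\hat f-f\|_2\lesssim(\log n)^{a+1/2}\,n^{-\frac{s}{2s+2\nu+1}}\quad(a>0),
\end{equation}
when $g$, $\nu$ and an upper bound on $s$ are known.

A logarithmic loss is usual for linear functionals \cite{Lep,BL}. Butucea and Comte \cite{BC} proved that in pointwise deconvolution with ordinary smooth noise, adaptation replaces $n$ by $n/\log n$. One would expect the same for $p$. However, Cai and Low \cite{CL} showed in Gaussian white noise that the loss is governed by a modulus of continuity between classes, and that it can vanish for asymmetric classes such as monotone functions. We will see that in atomic deconvolution the constraint $f\ge0$ alone has this effect, in an explicit range of $(s,\nu)$. That positivity can stabilise deconvolution is an old observation \cite{DJHS}.

Deconvolution with a calibration sample and no atom is studied in \cite{Neu,Joh,CoL}, and \cite{JS} treats linear functionals under an unknown multiplicative noise. Without an atom, the density can be estimated with quadratic risk $n^{-2s/(2s+2\nu+1)}+m^{-(1\wedge s/\nu)}$, so $m$ may be polynomially smaller than $n$ at no cost. This fails once there is an atom.

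\subsection{Main assumptions}

For a function or a measure $h$, let $\Phi_h(t):=\int e^{\ii tx}h(dx)$. We use two classes of probability densities.

\medskip\noindent$\bullet$ For $s,R>0$, $\Hs$ consists of the densities $f$ such that
\[
\|f\|_{(s)}^2:=\int|\Phi_f(t)|^2(1+|t|^{2s})\,dt\le R^2.
\]
$\bullet$ For $\nu>1$ and $D\ge1$, $\Hn$ consists of the densities $g$ such that
\[
D^{-1}\le(1+|t|)^\nu|\Phi_g(t)|\le D\quad\text{for all }t,\qquad\int|x|^{1/2}g(x)\,dx\le D.
\]
These are the smoothness conditions used in \cite{CGGR}. Our moment condition is weaker than the finite variances of $U$ and $X$ assumed there.

For the lower bounds only, we fix a density $g_\circ\in\bigcup_D\Hn$ such that $\Phi_{g_\circ}$ is continuously differentiable and
\begin{equation}\label{eq:der}
\sup_t\,(1+|t|)^\nu|\Phi_{g_\circ}'(t)|<\infty.
\end{equation}
The lower bounds of \cite{GvES} use the same condition. It holds for the Gamma law of shape $\nu$. Given $\bar p\in(0,1)$, we put
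\[
\Theta_s:=[0,\bar p]\times\Hs\times\mathcal G,\qquad
\mathcal G:=\begin{cases}\{g_\circ\}&\text{if }m\ge n,\\ \Hn&\text{if }m<n.\end{cases}
\]

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of the classes (and on $g_\circ$ in the lower bounds). In all proofs and auxiliary statements, $N$ exceeds a constant of this kind. For the upper bounds this costs nothing, since our estimators satisfy $0\le\hat p\le1$ and $\|\hat f\|_2\le N$.

\subsection{Main results}

Our estimators $\hat p$ and $\hat f$ depend on none of $s,R,\nu,D,\bar p$. Write
\[
\gamma_s:=\frac{2s+1}{2s+2\nu}.
\]

\begin{theo}[Adaptive estimation of $p$]\label{th:p}
For all $s,R>0$, $\nu>1$ and $D\ge1$, the estimator $\hat p$ defined in \eqref{eq:rule} satisfies, uniformly over $p\in[0,1]$, $f\in\Hs$ and $g\in\Hn$,
\[
\E(\hat p-p)^2\lesssim
\begin{cases}
N^{-\gamma_s}&\text{if }s<1/2\text{ and }\nu\ge5/2,\\
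(\log N/N)^{\gamma_s}&\text{otherwise.}
\end{cases}
\]
\end{theo}

\begin{theo}[Lower bounds for $p$]\label{th:low}
Let $0<s<s'$, $R>0$, $\nu>1$ and $\bar p\in(0,1)$, and let $D$ be large enough.
\begin{itemize}
\item[(i)] For $N$ large, every estimator $\tilde p$ satisfies $\sup_{\Theta_s}\E(\tilde p-p)^2\gtrsim N^{-\gamma_s}$.
\item[(ii)] Assume that $s\ge1/2$ or $\nu<5/2$. For every $\eta>0$ there is $c>0$ such that, for $N$ large and every estimator $\tilde p$,
\[
\sup_{\Theta_{s'}}\E(\tilde p-p)^2\le N^{-\gamma_s-\eta}\quad\Longrightarrow\quad
\sup_{\Theta_s}\E(\tilde p-p)^2\ge c\,(\log N/N)^{\gamma_s}.
\]
\end{itemize}
\end{theo}

Since $\gamma_{s'}>\gamma_s$, the premise of (ii) holds for some $\eta$ as soon as $\tilde p$ is minimax up to logarithms on one smoother class. Both rates of Theorem \ref{th:p} are therefore optimal, and so is the boundary between them. Since $\gamma_s<1$, Theorem \ref{th:p} improves \eqref{eq:old} for every $(s,\nu)$.

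\begin{theo}[Adaptive estimation of $f$]\label{th:f}
For all $s,R>0$, $\nu>1$, $D\ge1$ and $\bar p\in(0,1)$, the estimator $\hat f$ of Section \ref{sec:fad} satisfies, uniformly over $p\le\bar p$, $f\in\Hs$ and $g\in\Hn$,
\[
\E\|\hat f-f\|_2^2\lesssim N^{-2s/(2s+2\nu+1)}.
\]
Conversely, for $D$ and $N$ large enough, $\inf_{\tilde f}\sup_{\Theta_s}\E\|\tilde f-f\|_2^2\gtrsim N^{-2s/(2s+2\nu+1)}$.
\end{theo}

Thus the known-noise rates are preserved if and only if $m\gtrsim n$. For known $g$, the second line of Theorem \ref{th:p} and the upper bound of Theorem \ref{th:f} are within reach of standard selection methods such as \cite{BC,GL}. The main new points are the region of free adaptation, its exact boundary, and the treatment of an unknown noise. We have not optimised the numerical constants for practical use.

Section \ref{sec:p} deals with $p$ and Section \ref{sec:f} with $f$. The appendix collects the probabilistic tools.

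\section{Estimation of the atom $p$}\label{sec:p}

\subsection{Non adaptive estimation of $p$}

Let $\mu:=p\delta_0+(1-p)f$ be the law of $AX$. The characteristic function of $Z$ is $\Phi_g\Phi_\mu$, and $\Phi_\mu=p+(1-p)\Phi_f$. As in \cite{vEGS,GvES}, we estimate $p$ by averaging an estimator of $\Phi_\mu$.

Dividing by the empirical transform of the noise creates a quadratic remainder. At the relevant frequency $T=N^{1/(2s+2\nu)}$, the direct bound on this remainder is $T^{2\nu}/N=T^{-2s}$, which exceeds the target error $T^{-s-1/2}$ when $s<1/2$. We therefore expand $1/\Phi_g$ in a geometric series around a pilot estimator and estimate each factor on fresh data. This is an instance of bias reduction by Taylor expansion and sample splitting \cite{RLTV,KL}.

\paragraph{Estimation of $\Phi_\mu$}
Set $L:=\lceil\log N\rceil$ and $\tau:=L^3/\sqrt N$. From the calibration sample, take disjoint batches $0,\dots,L$ of sizes $N_k:=\lfloor N/(2L)\rfloor$ for $k<L$ and $N_L:=\lfloor N/2\rfloor$. Batch $L+1$ is $(Z_1,\dots,Z_n)$, and $N_{L+1}:=n$. Let $\hP_k$ be the empirical characteristic function of batch $k$, and $\Delta_k:=\hP_k-\E\hP_k$. If $m=\infty$, put $\hP_k:=\Phi_g$ for $k\le L$; all bounds below on these $\Delta_k$ are then trivial.

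Let $I_j:=[-2^j,2^j]$. In the spirit of \cite{Neu}, let $J$ be the largest $j\ge0$ such that $2^j\le\sqrt N$ and $|\hP_0|\ge\tau$ on $I_j$. If a batch is empty, or if an index required here or below does not exist, the final estimator is set to $0$. On $I_J$, define
\[
\Psi_0:=1,\qquad\Psi_k:=1+\Bigl(1-\frac{\hP_k}{\hP_0}\Bigr)\Psi_{k-1}\quad(1\le k\le L),\qquad
\hP_\mu:=\frac{\hP_{L+1}\Psi_L}{\hP_0},
\]
and let $\xi:=\hP_\mu-\Phi_\mu$. We also put $G:=\int|\Phi_g|\asymp1$ and $\hat G:=\int_{I_J}|\hP_0|$.

\paragraph{Linear estimators of $p$}
A \emph{weight} is a bounded, real, even function $w$, supported in $I_J$, with $\int w=1$. It may depend on batch $0$. Define
\[
\hat p(w):=\int w\hP_\mu,\qquad\sigma(w):=22\sqrt{\hat G/N}\;\|w/\hP_0\|_2 .
\]
The transforms above are Hermitian, so $\hat p(w)$ is real. Moreover
\begin{equation}\label{eq:bv}
\hat p(w)-p=b(w)+\int w\xi,\qquad b(w):=(1-p)\int w\Phi_f=(1-p)\int\Phi_w(x)f(x)\,dx.
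\end{equation}
Consider the events
\[
\Omega_k:=\Bigl\{\sup_{|t|\le\sqrt N}|\Delta_k(t)|\le\frac{\tau}{2L}\Bigr\},\qquad\Omega:=\bigcap_{k=0}^L\Omega_k.
\]
By Lemma \ref{lem:ecf}(i) of the appendix, $\PP(\Omega^c)\lesssim N^{-3}$.

\begin{lem}\label{lem:dec}
On $\Omega_0$ we have $2^J\gtrsim N^{1/(2\nu)}L^{-3/\nu}$, $G/2\le\hat G\le2G$, and $|\hP_0(t)|\asymp(1+|t|)^{-\nu}$ on $I_J$. On this event and on $I_J$,
\begin{equation}\label{eq:dec}
\xi=\sum_{k=1}^{L+1}\frac{a_k\Delta_k}{\hP_0}+\xi_0,\qquad|\xi_0|\le(2L)^{-L}.
\end{equation}
Here $a_k$ is Hermitian and depends only on batches $0,\dots,k-1$. It satisfies $|a_k|\le\alpha_k$ on $\Omega_0\cap\dots\cap\Omega_{k-1}$, where the $\alpha_k$ are deterministic and
\begin{equation}\label{eq:alpha}
\sum_{k=1}^{L+1}\alpha_k\sqrt{\frac{L+2-k}{N_k}}\le\frac7{\sqrt N}.
\end{equation}
\end{lem}

\begin{proof}
If $1+|t|\le(2D\tau)^{-1/\nu}$, then $|t|\le\sqrt N$ and $|\Phi_g(t)|\ge2\tau$, so $|\hP_0(t)|\ge\tau$. This bounds $2^J$ from below. On $I_J$, the function $\rho:=1-\Phi_g/\hP_0$ satisfies $|\rho|\le1/(2L)$. This gives the claim on $\hP_0$ and, since $2^J\to\infty$, the claim on $\hat G$.

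The function $\Psi:=\hP_0/\Phi_g$ solves $\Psi=1+\rho\Psi$. Hence
\[
\Psi_0-\Psi=-\rho\Psi,\qquad\Psi_k-\Psi=\rho(\Psi_{k-1}-\Psi)-\Psi_{k-1}\Delta_k/\hP_0.
\]
Also $\xi=\Psi_L\Delta_{L+1}/\hP_0+\Phi_\mu(1-\rho)(\Psi_L-\Psi)$. Solving the recursion gives \eqref{eq:dec} with
\[
a_{L+1}=\Psi_L,\qquad a_k=-\Phi_\mu(1-\rho)\rho^{L-k}\Psi_{k-1}\quad(k\le L),\qquad\xi_0=-\rho^{L+1}\Phi_\mu.
\]
On $\Omega_0\cap\Omega_k$ we have $|1-\hP_k/\hP_0|\le1/L$. By induction, $|\Psi_k|\le(1-1/L)^{-1}$ on $\Omega_0\cap\dots\cap\Omega_k$. We can thus take $\alpha_{L+1}=2$ and $\alpha_k=2(2L)^{k-L}$ for $k\le L$. The sum in \eqref{eq:alpha} is then at most $(2+4+O(L^{-1/2}))/\sqrt N$.
\end{proof}

\subsection{Adaptive estimation of $p$}

\paragraph{Grid of frequencies}
For $0\le j\le J$, let
\[
w_j:=2^{-j}\un_{I_j\setminus I_{j-1}},\qquad\hat p_j:=\hat p(w_j),\qquad\sigma_j:=\max_{i\le j}\sigma(w_i),
\]
and let $J_0$ be the smallest $j$ with $2^j\sigma_j\ge L$. On $\Omega_0$, Lemma \ref{lem:dec} shows that $J_0$ exists and that
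\begin{equation}\label{eq:sig}
\sigma_j\asymp\frac{2^{j(\nu-1/2)}}{\sqrt N},\qquad2^{J_0}\asymp(NL^2)^{1/(2\nu+1)}.
\end{equation}
Up to a logarithm, $2^{J_0}$ is the optimal frequency for $s=1/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
|b(w_j)|\lesssim2^{-j(s+1/2)}.
\end{equation}

\paragraph{One-sided weights}
The usual rule compares $\hat p_j$ with $\hat p_l$, $l>j$, at a threshold of order $\sigma_l\sqrt{l-j}$ or more. This is where the logarithm comes from. Following an idea of \cite{CL}, we add comparisons with two estimators whose bias is controlled on one side only, in exchange for a smaller variance.

Fix an even $C^\infty$ probability density $V$ supported in $[-1/2,1/2]$. Let $W:=V*V$ and $K:=\Phi_W=\Phi_V^2$. Then $0\le K\le1$, and $K\ge\cos1>1/2$ on $[-1,1]$. For $j\vee J_0<l\le J$, set $r=r_{j,l}:=\lceil(l-(j\vee J_0))/4\rceil$ and
\[
w^+_{j,l}(t):=\frac1r\sum_{i=l-r+1}^l2^{-i}W(2^{-i}t),\qquad w^-_{j,l}:=w^+_{j,l}+4^l\,(w^+_{j,l})''.
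\]
Both are weights, and
\begin{equation}\label{eq:sign}
\Phi_{w^+_{j,l}}(x)=\frac1r\sum_{i=l-r+1}^lK(2^ix)\ge0,\qquad
\Phi_{w^-_{j,l}}(x)=(1-4^lx^2)\,\Phi_{w^+_{j,l}}(x)\le\un_{\{|x|\le2^{-l}\}}.
\end{equation}

\paragraph{Selection rule}
For $j<l\le J$, let $\mathcal W_{j,l}:=\{w_l\}$ if $l\le J_0$ and $\mathcal W_{j,l}:=\{w_l,w^+_{j,l},w^-_{j,l}\}$ otherwise. Put $\lambda_{j,l}:=3\sqrt{\log(\sigma_l/\sigma_j)}$. By \eqref{eq:sig}, $\lambda_{j,l}^2\lesssim l-j\le L$ on $\Omega_0$. We use a criterion of the form introduced in \cite{LLP,GL}:
\[
\hat B_j:=\max_{j<l\le J}\ \max_{w\in\mathcal W_{j,l}}\bigl(|\hat p_j-\hat p(w)|-\sigma_l-\lambda_{j,l}\,\sigma(w)\bigr)_+,\qquad\hat B_J:=0.
\]
With ties broken in favour of the smallest index, we define
\begin{equation}\label{eq:rule}
\hj:=\operatorname*{argmin}_{0\le j\le J}\,(\hat B_j+\sigma_j),\qquad\hat p:=(0\vee\hat p_{\hj})\wedge1.
\end{equation}

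\subsubsection{Analysis of the one-sided weights}

The threshold $\nu=5/2$ appears in the first of the next two results, and the threshold $s=1/2$ in the second.

\begin{pro}\label{pr:var}
On $\Omega_0$, for $j\vee J_0<l\le J$, we have $\sigma(w^\pm_{j,l})\lesssim\sigma_l^2/\sigma_j$. If $\nu\ge5/2$, then
\[
\sigma(w^\pm_{j,l})\lesssim\sigma_l/\sqrt{r_{j,l}}.
\]
\end{pro}

\begin{proof}
Since $W$ and $W''$ are bounded and supported in $[-1,1]$,
\[
|w^\pm_{j,l}(t)|\lesssim\frac{4^l}r\sum_{i=l-r+1}^l8^{-i}\un_{I_i}(t)\lesssim\frac{4^l}r\,(|t|\vee2^{l-r})^{-3}\,\un_{I_l}(t).
\]
As $l-r\ge0$, Lemma \ref{lem:dec} and \eqref{eq:sig} give
\[
\sigma(w^\pm_{j,l})^2\lesssim\frac{16^l}{Nr^2}\int_0^{2^l}(t\vee2^{l-r})^{2\nu-6}\,dt\lesssim\frac{\sigma_l^2}{r^2}\sum_{d=0}^r2^{(5-2\nu)d}.
\]
If $\nu\ge5/2$, the last sum is at most $r+1$. For every $\nu>1$, it is $\lesssim8^r\lesssim2^{l-j}\lesssim(\sigma_l/\sigma_j)^2$.
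\end{proof}

For a constant $\Lambda\ge1$, let $\js$ be the smallest integer with $2^{\js}\ge\Lambda N^{1/(2s+2\nu)}$. By Lemma \ref{lem:dec}, $\js\le J$ on $\Omega_0$.

\begin{pro}\label{pr:bias}
One can choose $\Lambda=\Lambda(s,R,\nu,D)$ so that the following holds on $\Omega_0$.
\begin{itemize}
\item[(i)] $|b(w_{\js})|\le\sigma_{\js}$, and $|b(w)|\le\sigma_l$ for all $\js<l\le J$ and $w\in\mathcal W_{\js,l}$.
\item[(ii)] If $s<1/2$, then $\js>J_0$ and, for all $j<\js$,
\[
r_{j,\js}\gtrsim\js-j,\qquad b(w^+_{j,\js})\ge0,\qquad b(w^-_{j,\js})\le\sigma_{\js}.
\]
\end{itemize}
\end{pro}

\begin{proof}
We measure the mass of $f$ near the origin by
\[
M_i:=\int(1+4^ix^2)K(2^ix)f(x)\,dx=2^{-i}\int(W-W'')(2^{-i}t)\,\Phi_f(t)\,dt.
\]
For $0\le i\le J$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:M}
M_i\lesssim2^{-i}\Bigl(\int_0^{2^i}\frac{dt}{1+t^{2s}}\Bigr)^{1/2}\lesssim
\begin{cases}2^{-i(s+1/2)}&\text{if }s<1/2,\\2^{-i}\sqrt L&\text{if }s\ge1/2.\end{cases}
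\end{equation}
By \eqref{eq:sig}, with a constant that does not depend on $\Lambda$,
\begin{equation}\label{eq:star}
2^{-\js(s+1/2)}\lesssim\Lambda^{-s-\nu}\sigma_{\js}.
\end{equation}

(i) For the weights $w_l$ with $l\ge\js$, combine \eqref{eq:bias} and \eqref{eq:star} and take $\Lambda$ large. Next let $l>j':=\js\vee J_0$. The indices $i$ that enter $w^\pm_{\js,l}$ satisfy $j'<i\le l$ and
\[
4^{l-i}\le4^{r-1}\le2^{(l-j')/2}\lesssim\sigma_l/\sigma_{j'}.
\]
Both $1$ and $|1-4^lx^2|$ are at most $4^{l-i}(1+4^ix^2)$. By \eqref{eq:bv} and \eqref{eq:sign},
\[
|b(w^\pm_{\js,l})|\le\max_{l-r<i\le l}4^{l-i}M_i\lesssim\sigma_l\max_{j'<i\le J}\frac{M_i}{\sigma_{j'}}.
\]
If $s<1/2$, the last maximum is $\lesssim\Lambda^{-s-\nu}$ by \eqref{eq:M} and \eqref{eq:star}. If $s\ge1/2$, it is $\lesssim\sqrt L/(2^{J_0}\sigma_{J_0})\le L^{-1/2}$. The claim follows for $\Lambda$ and $N$ large.

(ii) Since $2s+2\nu<2\nu+1$, \eqref{eq:sig} gives $\js-J_0\gtrsim\log N\gtrsim\js$. Hence $\js-(j\vee J_0)\gtrsim\js-j$, which is the bound on $r_{j,\js}$. Since $f\ge0$, \eqref{eq:sign} yields $b(w^+_{j,\js})\ge0$ and
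\[
b(w^-_{j,\js})\le\int_{|x|\le2^{-\js}}f\le2M_{\js}\lesssim\Lambda^{-s-\nu}\sigma_{\js}.\qedhere
\]
\end{proof}

From now on $\Lambda$ is fixed and $\sigma_\star:=\sigma_{\js}$, so that $\sigma_\star^2\asymp N^{-\gamma_s}$ on $\Omega_0$.

\subsubsection{Concentration inequality}

Let $\Pb$ and $\Eb$ denote probability and expectation conditional on batch $0$.

\begin{pro}\label{pr:conc}
On $\Omega_0$, for every weight $w$ and every $0\le y\le L$,
\[
\Pb\Bigl(\Omega\cap\Bigl\{\Bigl|\int w\xi\Bigr|>y\,\sigma(w)\Bigr\}\Bigr)\le4e^{-y^2}.
\]
\end{pro}

\begin{proof}
We may assume $y\ge1$. Fix $1\le k\le L+1$, condition on batches $0,\dots,k-1$, and suppose that $\Omega_0\cap\dots\cap\Omega_{k-1}$ holds. Then $u:=wa_k/\hP_0$ is a fixed Hermitian function, and $\int u\Delta_k$ is the centred mean of $N_k$ i.i.d.\ real variables $\int u(t)e^{\ii tY}dt$. These are bounded by $|I_J|^{1/2}\|u\|_2$, and their second moment is at most $G\|u\|_2^2$ by \eqref{eq:planch}.

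Let $x_k:=(L+2-k)y^2\le2L^3$. By Bernstein's inequality (Theorem \ref{th:tools}(a)), outside an event of probability at most $2e^{-x_k}$,
\[
\Bigl|\int u\Delta_k\Bigr|\le\|u\|_2\Bigl(\sqrt{\frac{2Gx_k}{N_k}}+\frac{2|I_J|^{1/2}x_k}{N_k}\Bigr)\le3\alpha_k\|w/\hP_0\|_2\sqrt{\frac{\hat Gx_k}{N_k}}.
\]
Here we used $G\le2\hat G$ and $|I_J|x_k/N_k\lesssim L^4/\sqrt N$. By \eqref{eq:alpha}, these bounds sum to at most $\frac{21}{22}\,y\,\sigma(w)$. Since $|\hP_0|\le1$, the remainder in \eqref{eq:dec} satisfies
\[
\Bigl|\int w\xi_0\Bigr|\le(2L)^{-L}|I_J|^{1/2}\|w\|_2\le\sigma(w)/22.
\]
Finally, $\sum_k2e^{-x_k}\le2e^{-y^2}/(1-e^{-1})\le4e^{-y^2}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:p}}

Let $\Omega'\subset\Omega$ be the event on which $|\int w\xi|\le L\sigma(w)$ for each of the $O(L^2)$ weights $w_j$ and $w^\pm_{j,l}$. By Proposition \ref{pr:conc}, its complement has probability $\lesssim N^{-3}$, so it contributes $O(N^{-3})$ to the risk. It remains to bound $\Eb[\un_{\Omega'}(\hat p_{\hj}-p)^2]$ on $\Omega_0$.

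For these weights, put $\zeta(w):=\un_{\Omega'}|\int w\xi|/\sigma(w)$. Since $\zeta(w)\le L$, we have $\Pb(\zeta(w)>y)\le4e^{-y^2}$ for all $y\ge0$. Integrating this bound gives
\begin{equation}\label{eq:mom}
\Eb(\zeta(w)-\lambda)_+^4\le8e^{-\lambda^2}\qquad(\lambda\ge0).
\end{equation}
The pathwise inequalities below hold on $\Omega'$.

\medskip\noindent\emph{Step 1: the criterion at $\js$.}
By Proposition \ref{pr:bias}(i), $|\hat p_{\js}-p|\le\sigma_\star(1+\zeta(w_{\js}))$ and
\[
\hat B_{\js}\le|\hat p_{\js}-p|+\max_{l>\js}\ \max_{w\in\mathcal W_{\js,l}}\sigma(w)\bigl(\zeta(w)-\lambda_{\js,l}\bigr)_+.
\]
By Proposition \ref{pr:var}, \eqref{eq:mom} and \eqref{eq:sig}, the conditional fourth moment of the maximum is
\[
\lesssim\sum_{l>\js}\Bigl(\frac{\sigma_l^2}{\sigma_\star}\Bigr)^4\Bigl(\frac{\sigma_\star}{\sigma_l}\Bigr)^9=\sigma_\star^4\sum_{l>\js}\frac{\sigma_\star}{\sigma_l}\lesssim\sigma_\star^4.
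\]
Thus $Q:=1+\un_{\Omega'}\hat B_{\js}/\sigma_\star$ satisfies $\Eb Q^4\lesssim1$. By the definition of $\hj$,
\begin{equation}\label{eq:Q}
\hat B_{\hj}+\sigma_{\hj}\le Q\sigma_\star.
\end{equation}

\noindent\emph{Step 2: the event $\{\hj\ge\js\}$.}
The definition of $\hat B_{\js}$ and \eqref{eq:Q} give
\[
|\hat p_{\hj}-\hat p_{\js}|\le\hat B_{\js}+\sigma_{\hj}\bigl(1+3\sqrt{\log Q}\bigr)\le5Q^2\sigma_\star.
\]
By Step 1, this event contributes $\lesssim\sigma_\star^2$.

\medskip\noindent\emph{Step 3: the event $\{\hj<\js\}$, for any $(s,\nu)$.}
Let $l_0\le\js$ be the largest integer with $2^{l_0}\le(N/L)^{1/(2s+2\nu)}$, and let $l:=\hj\vee l_0$. The definition of $\hat B_{\hj}$, \eqref{eq:Q} and \eqref{eq:bias} give
\[
|\hat p_{\hj}-\hat p_l|\lesssim Q\sigma_\star+\sqrt L\,\sigma_{l_0},\qquad
|\hat p_l-p|\lesssim2^{-l_0(s+1/2)}+\sum_{i\le\js}\sigma_i\zeta(w_i).
\]
By Minkowski's inequality, the last sum has conditional second moment $\lesssim\sigma_\star^2$. Also
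\[
L\sigma_{l_0}^2\asymp2^{-l_0(2s+1)}\asymp(L/N)^{\gamma_s}.
\]
With Step 2, this proves the bound $(\log N/N)^{\gamma_s}$ in all cases.

\medskip\noindent\emph{Step 4: the event $\{\hj<\js\}$, for $s<1/2$ and $\nu\ge5/2$.}
For every $j<\js$, Propositions \ref{pr:var} and \ref{pr:bias}(ii) give
\[
\sigma(w^\pm_{j,\js})\lesssim\frac{\sigma_\star}{\sqrt{\js-j}},\qquad\text{hence}\qquad\lambda_{j,\js}\,\sigma(w^\pm_{j,\js})\lesssim\sigma_\star.
\]
Let $S$ be the maximum of $\sigma(w^\pm_{j,\js})\zeta(w^\pm_{j,\js})$ over $j<\js$ and both signs. By \eqref{eq:mom},
\[
\Eb S^4\lesssim\sigma_\star^4\sum_{j<\js}(\js-j)^{-2}\lesssim\sigma_\star^4.
\]
The definition of $\hat B_{\hj}$ and \eqref{eq:Q} show that $|\hat p_{\hj}-\hat p(w^\pm_{\hj,\js})|\lesssim Q\sigma_\star$ for both signs. By Proposition \ref{pr:bias}(ii),
\[
\hat p(w^+_{\hj,\js})\ge p-S,\qquad\hat p(w^-_{\hj,\js})\le p+\sigma_\star+S.
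\]
The first inequality bounds $\hat p_{\hj}$ from below and the second bounds it from above. We get $|\hat p_{\hj}-p|\lesssim Q\sigma_\star+S$, so this event contributes $\lesssim\sigma_\star^2\asymp N^{-\gamma_s}$. \qed

\subsection{Proof of Theorem \ref{th:low}}\label{sec:low}

As in \cite{Fan,GvES}, we perturb a density with polynomial tails. Let $f_\circ$ be a centred Cauchy density, with a scale so large that $\|f_\circ\|_{(s)}\vee\|f_\circ\|_{(s')}\le R/2$. Let $\mu_\circ:=\bar p\delta_0+(1-\bar p)f_\circ$. Then $\Phi_{\mu_\circ}$ is Lipschitz, $\Phi_{\mu_\circ}\ge\bar p$, and $g_\circ*f_\circ(x)\gtrsim(1+x^2)^{-1}$.

Put $\|h\|_*^2:=\int(1+x^2)h(x)^2dx$. For two densities $q,q'$ with $q\gtrsim g_\circ*f_\circ$,
\begin{equation}\label{eq:chi}
\chi^2(q',q):=\int\frac{(q'-q)^2}{q}\lesssim\|q'-q\|_*^2.
\end{equation}
If $\omega$ is a finite signed measure with a Lipschitz transform, Plancherel's identity and \eqref{eq:der} give
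\begin{equation}\label{eq:wn}
\|g_\circ*\omega\|_*^2\lesssim\int\frac{|\Phi_\omega(t)|^2+|\Phi_\omega'(t)|^2}{(1+|t|)^{2\nu}}\,dt.
\end{equation}

\noindent\emph{Step 1: two signal laws.}
Take an integer $\beta>\nu-1/2$ and a $C^\infty$ function $\kappa$, supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\beta-1$. If $\nu<5/2$, we take $\beta=2$ and $\kappa$ even and \emph{nonnegative}. For part (i), let $\bar\kappa\ge|\kappa|$ be $C^\infty$ with compact support. For part (ii), let $\bar\kappa:=0$.

Write $\kappa_T(x):=T\kappa(Tx)$, and likewise $\bar\kappa_T$, where $T\to\infty$ is chosen in Step 3. For a small constant $c_0\in(0,1]$, set
\[
\eps:=c_0T^{-s-1/2},\qquad\mu_0:=\mu_\circ+\eps\Bigl(\bar\kappa_T-\delta_0\int\bar\kappa\Bigr),\qquad\mu_1:=\mu_0+\eps(\kappa_T-\delta_0).
\]
Both measures have mass $1$, and their atoms $p_0$ and $p_1=p_0-\eps$ lie in $[0,\bar p]$.

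Their absolutely continuous parts are at least $(1-\bar p)f_\circ/2$. In part (i) this follows from $\bar\kappa\ge|\kappa|$. In part (ii), either $\kappa\ge0$, or $s\ge1/2$ and $|\eps\kappa_T|\le c_0\|\kappa\|_\infty\un_{[-1,1]}$, which suffices for $c_0$ small. Thus $\mu_i=p_i\delta_0+(1-p_i)f_i$ with probability densities $f_i$. Since $\|\kappa_T\|_{(s)}+\|\bar\kappa_T\|_{(s)}\lesssim T^{s+1/2}$, we have $\|f_i\|_{(s)}\le R/2+O(c_0)\le R$.

The moment conditions give
\[
|\Phi_\kappa(t/T)-1|+T^{-1}|\Phi_\kappa'(t/T)|\lesssim1\wedge\Bigl(\frac{1+|t|}T\Bigr)^\beta.
\]
Let $q_i:=g_\circ*\mu_i$. By \eqref{eq:chi}, \eqref{eq:wn} and $\beta>\nu-1/2$, there is a constant $C_1$ such that
\begin{equation}\label{eq:close}
\chi^2(q_1,q_0)\vee\chi^2(q_0,q_1)\le C_1\eps^2T^{1-2\nu}\le C_1T^{-2s-2\nu}.
\end{equation}

\noindent\emph{Step 2: two hypotheses.}
If $m\ge n$, let $P_i$ be the law of the data under $(p_i,f_i,g_\circ)$. Only the law of the $Z$ sample depends on $i$.

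If $m<n$, let $P_i$ be the law under $(p_i,f_i,q_{1-i})$. These noise densities belong to $\Hn$ for $D$ large, because $|\Phi_{\mu_i}|\ge\bar p-O(\eps)\ge\bar p/2$ and $\int|x|^{1/2}d\mu_i\lesssim1$. Under both hypotheses $Z$ has density $g_\circ*\mu_0*\mu_1$, so only the law of the calibration sample depends on $i$. (Keeping the law of $Z$ fixed is the usual device for lower bounds in $m$; see \cite{Neu}.)

In both cases, $P_0$ and $P_1$ differ only through $N$ i.i.d.\ observations, with density $q_0$ under one and $q_1$ under the other. Let $E:=\{|\tilde p-p_0|\ge\eps/2\}$. By \eqref{eq:close} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
P_1(E)^2\le P_0(E)\exp\bigl(C_1NT^{-2s-2\nu}\bigr).
\end{equation}
The risk of $\tilde p$ is at least $\eps^2P_0(E)/4$ under $P_0$, and at least $\eps^2P_1(E^c)/4$ under $P_1$.

\medskip\noindent\emph{Step 3: choice of $T$.}
For (i), take $T^{2s+2\nu}=C_1N$, so that $\eps^2\asymp N^{-\gamma_s}$. By \eqref{eq:cs}, either $P_0(E)\ge1/(4e)$ or $P_1(E^c)\ge1/2$. This proves (i).

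For (ii), we argue as in the constrained risk inequality of \cite{BL}. Take $T^{2s+2\nu}=C_1N/(\eta\log N)$, so that $\eps^2\asymp(\eta\log N/N)^{\gamma_s}$. Now $f_0=f_\circ$, so the first hypothesis belongs to $\Theta_{s'}$ and $P_0(E)\le4\eps^{-2}N^{-\gamma_s-\eta}$. By \eqref{eq:cs}, $P_1(E)^2\le4\eps^{-2}N^{-\gamma_s}\to0$. The risk under $P_1$ is therefore at least $\eps^2/8$ for $N$ large. \qed

\section{Estimation of $f$}\label{sec:f}

\subsection{Non adaptive approach}

We first estimate $\Gamma:=(1-p)\Phi_f=\Phi_\mu-p$, removing the atom at the same frequency as the cut-off. For $j$ in $\mathcal J:=\{j\le J:2^j\ge L^2\}$, set
\[
\hat\Gamma_j:=(\hP_\mu-\hat p_j)\un_{I_j},\qquad v_j:=\frac{22\sqrt{2^j/N}}{\min_{I_j}|\hP_0|}.
\]
The sequence $(v_j)$ is increasing, and $v_j\asymp2^{j(\nu+1/2)}/\sqrt N$ on $\Omega_0$. Let $j^\dagger$ be the smallest $j\in\mathcal J$ with $R2^{-(j-1)s}\le v_j$. On $\Omega_0$ it exists by Lemma \ref{lem:dec}, and
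\[
2^{j^\dagger}\asymp N^{1/(2s+2\nu+1)},\qquad v_{j^\dagger}\asymp N^{-s/(2s+2\nu+1)}.
\]

\begin{pro}\label{pr:f}
There is an event $\Omega''\subset\Omega$ of probability $1-O(N^{-3})$ on which, for all $j^\dagger\le j\le J$,
\[
|\hat p_j-p|\le2v_j,\qquad\|\hat\Gamma_j-\Gamma\|_2\le5v_j.
\]
\end{pro}

\begin{proof}
Let $\Omega''$ be the part of $\Omega$ on which $\|\Delta_k\un_{I_j}\|_2\le3\sqrt{2^j/N_k}$ for all $k$ and all $j$ with $L^2\le2^j\le\sqrt N$. Lemma \ref{lem:ecf}(ii) and a union bound control its probability. On $\Omega''$, \eqref{eq:dec} and \eqref{eq:alpha} give $\|\xi\un_{I_j}\|_2\le v_j$ for $j\in\mathcal J$. For $j\ge j^\dagger$ we also have $\|\Gamma\un_{I_{j-1}^c}\|_2\le v_j$. Hence
\[
|\hat p_j-p|=\Bigl|\int w_j(\xi+\Gamma)\Bigr|\le2^{1-j/2}v_j.
\]
Finally, $\hat\Gamma_j-\Gamma=(\xi+p-\hat p_j)\un_{I_j}-\Gamma\un_{I_j^c}$ has norm at most $(2+2\sqrt2)v_j$.
\end{proof}

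\subsection{Adaptive estimation of $f$}\label{sec:fad}

\paragraph{Selection rule}
We apply Lepskii's rule with no logarithm in the threshold:
\[
\check\jmath:=\min\bigl\{j\in\mathcal J:\ \|\hat\Gamma_j-\hat\Gamma_l\|_2\le10v_l\ \text{ for all }j<l\le J\bigr\}.
\]
Let $\hat f$ be the inverse Fourier transform of $\hat\Gamma_{\check\jmath}/(1-\hat p_{\check\jmath})$. If $\hat p_{\check\jmath}\ge1$, or if this function has $\mathbb L^2$ norm larger than $N$, we set $\hat f:=0$ instead.

\subsubsection{Proof of the upper bound in Theorem \ref{th:f}}

On $\Omega''$, Proposition \ref{pr:f} gives $\check\jmath\le j^\dagger$, so $\|\hat\Gamma_{\check\jmath}-\hat\Gamma_{j^\dagger}\|_2\le10v_{j^\dagger}$. On $I_0$ this difference equals the constant $\hat p_{j^\dagger}-\hat p_{\check\jmath}$. Therefore
\[
\|\hat\Gamma_{\check\jmath}-\Gamma\|_2\le15v_{j^\dagger},\qquad|\hat p_{\check\jmath}-p|\le12v_{j^\dagger}\le\frac{1-\bar p}2.
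\]
It follows that
\[
\Bigl\|\frac{\hat\Gamma_{\check\jmath}}{1-\hat p_{\check\jmath}}-\Phi_f\Bigr\|_2
=\frac{\|\hat\Gamma_{\check\jmath}-\Gamma+(\hat p_{\check\jmath}-p)\Phi_f\|_2}{1-\hat p_{\check\jmath}}
\le\frac{2(15+12R)}{1-\bar p}\,v_{j^\dagger}.
\]
In particular $\hat f$ is not replaced by $0$ on $\Omega''$, and Plancherel's identity gives the stated rate there. The complement of $\Omega''$ contributes $\lesssim(N+R)^2N^{-3}\lesssim N^{-1}$. \qed

\subsubsection{Proof of the lower bound in Theorem \ref{th:f}}

We keep $f_\circ$ and $\mu_\circ$ from Section \ref{sec:low}, and put $q_\circ:=g_\circ*\mu_\circ$. Let $\psi$ be a derivative, of order at least $\nu+1$, of a nonzero $C^\infty$ function supported in $[0,1]$. With $T:=\lceil N^{1/(2s+2\nu+1)}\rceil$ and $\eps:=c_0T^{-s}$, define
\[
\psi_k(x):=\eps\psi(Tx-k),\qquad h_\theta:=\sum_{k=0}^{T-1}\theta_k\psi_k,\qquad\theta\in\{0,1\}^T.
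\]
For each integer $d\ge0$ we have $\|h_\theta^{(d)}\|_2\lesssim\eps T^d$. Taking $d\ge s$ and using $|t|^{2s}\le T^{2s}(1+|t/T|^{2d})$, we get $\|h_\theta\|_{(s)}\lesssim c_0$. Next,
\[
|\Phi_{\psi_k}(t)|+|\Phi_{\psi_k}'(t)|\le2\eps T^{-1}(|\Phi_\psi|+|\Phi_\psi'|)(t/T),
\]
and $\int(|\Phi_\psi|+|\Phi_\psi'|)^2(u)\,|u|^{-2\nu}du<\infty$. So \eqref{eq:wn} gives
\begin{equation}\label{eq:bump}
\|q_\circ*\psi_k\|_*^2\lesssim\eps^2T^{-1-2\nu}\le1/N.
\end{equation}

\noindent\emph{Step 1: the hypotheses.}
The convolution powers of $h_\theta$ satisfy $|h_\theta^{*i}|\le(\eps\|\psi\|_\infty)^i\un_{[0,i]}$. Hence $\delta_0+h_\theta$ has the convolution inverse
\[
\iota_\theta:=\delta_0+\tilde h_\theta,\qquad\tilde h_\theta:=\sum_{i\ge1}(-h_\theta)^{*i}.
\]
Let $h$ be either $h_\theta$ or $\tilde h_\theta$. Then $\int h=0$ and $|h(x)|\lesssim\eps e^{-|x|}$, so $|\mu_\circ*h|\lesssim\eps f_\circ$. Thus $\mu_\circ*(\delta_0+h)$ is a probability measure with atom $\bar p$. Its absolutely continuous part lies between $(1-\bar p)f_\circ/2$ and $2f_\circ$, and its transform has modulus at least $\bar p/2$.

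Define $f_\theta$ by
\[
\mu_\theta:=\mu_\circ*(\delta_0+h_\theta)=\bar p\delta_0+(1-\bar p)f_\theta.
\]
For $c_0$ small, $f_\theta\in\Hs$. Let $H$ be the Hamming distance. Since $\Phi_{\mu_\circ}\ge\bar p$,
\begin{equation}\label{eq:sep}
\|f_\theta-f_{\theta'}\|_2^2\ge\bar p^2\|h_\theta-h_{\theta'}\|_2^2\gtrsim\eps^2T^{-1}H(\theta,\theta').
\end{equation}

\noindent\emph{Step 2: neighbouring hypotheses are close.}
Let $\theta$ and $\theta'$ differ only in coordinate $k$. If $m\ge n$, take the noise density $g_\circ$. The two densities of $Z$ then differ by $\pm q_\circ*\psi_k$.

If $m<n$, take the noise density $g_\theta:=q_\circ*\iota_\theta$. By Step 1, it lies in $\Hn$ for $D$ large. The density of $Z$ is $g_\theta*\mu_\theta=q_\circ*\mu_\circ$ for every $\theta$, while
\[
g_\theta-g_{\theta'}=\pm\,q_\circ*\psi_k*\iota_\theta*\iota_{\theta'}.
\]
By Minkowski's inequality, $\|u*\iota_\theta\|_*\le\sqrt2\,\|u\|_*\int\sqrt{1+y^2}\,|\iota_\theta|(dy)\lesssim\|u\|_*$ for any $u$.

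In both cases, only $N$ observations have a law that depends on $\theta$. By \eqref{eq:chi} and \eqref{eq:bump}, the $\chi^2$ divergence for one of them is $\lesssim1/N$, so the divergence for the whole data is bounded.

\medskip\noindent\emph{Step 3: conclusion.}
Given $\tilde f$, let $\tilde\theta$ minimise $\|\tilde f-f_\theta\|_2$. Then $\|\tilde f-f_\theta\|_2\ge\|f_{\tilde\theta}-f_\theta\|_2/2$ for every $\theta$. By \eqref{eq:sep} and Assouad's lemma (Theorem \ref{th:tools}(c)),
\[
\max_\theta\E_\theta\|\tilde f-f_\theta\|_2^2\gtrsim\eps^2\asymp N^{-2s/(2s+2\nu+1)}.
\]
This completes the proof of Theorem \ref{th:f}. \qed

\appendix
\section{Technical results}

\subsection{Classical inequalities}

\begin{theo}\label{th:tools}
Let $Y_1,\dots,Y_M$ be i.i.d.\ and let $x>0$. Let $\mathcal F$ be a countable class of real functions $\varphi$ with $\E\varphi(Y_1)=0$, $\E\varphi(Y_1)^2\le v$ and $|\varphi|\le b$. Write $\bar\varphi:=M^{-1}\sum_i\varphi(Y_i)$.
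\begin{itemize}
\item[(a)] (Bernstein, see \cite{BLM}.) For $\varphi\in\mathcal F$, $\PP\bigl(|\bar\varphi|>\sqrt{2vx/M}+bx/M\bigr)\le2e^{-x}$.
\item[(b)] (Talagrand, in the form of Bousquet \cite{Bou}.) With probability at least $1-e^{-x}$, the variable $S:=\sup_{\mathcal F}\bar\varphi$ satisfies
\[
S\le\E S+\sqrt{\frac{2(v+2b\,\E S)x}M}+\frac{bx}{3M}\le2\,\E S+\sqrt{\frac{2vx}M}+\frac{2bx}M.
\]
\item[(c)] (Assouad, see \cite[Theorem 2.12]{Tsy}.) Let $P_\theta$, $\theta\in\{0,1\}^T$, be laws such that $\chi^2(P_\theta,P_{\theta'})\le\alpha$ whenever $H(\theta,\theta')=1$. Then $\max_\theta\E_\theta H(\tilde\theta,\theta)\ge Te^{-\alpha}/4$ for every estimator $\tilde\theta$.
\end{itemize}
\end{theo}

\subsection{Empirical characteristic functions}

The densities of $U$ and $Z$ are bounded by $G/(2\pi)$. For $Y\in\{U,Z\}$ and any compactly supported $u\in\mathbb L^2$, Plancherel's identity therefore gives
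\begin{equation}\label{eq:planch}
\E\Bigl|\int u(t)e^{\ii tY}dt\Bigr|^2\le G\|u\|_2^2.
\end{equation}

\begin{lem}\label{lem:ecf}
Let $g\in\Hn$.
\begin{itemize}
\item[(i)] For $0\le k\le L$, $\PP(\Omega_k^c)\lesssim N^{-4}$.
\item[(ii)] For $0\le k\le L+1$ and $T\ge L^2$, $\PP\bigl(\|\Delta_k\un_{[-T,T]}\|_2>3\sqrt{T/N_k}\bigr)\le N^{-4}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $(U_i)$ be the observations of batch $k$. Since $|e^{\ii a}-1|\le\sqrt{2|a|}$,
\[
|\Delta_k(t)-\Delta_k(t')|\le\sqrt{2|t-t'|}\,\Bigl(\frac1{N_k}\sum_i|U_i|^{1/2}+\E|U|^{1/2}\Bigr).
\]
By Markov's inequality, the bracket is at most $N^4$ outside an event of probability at most $2DN^{-4}$. In that case $\Delta_k$ varies by at most $\sqrt2/N\le y:=\tau/(4L)$ over a distance $N^{-10}$. For fixed $t$, Theorem \ref{th:tools}(a), applied to the real and imaginary parts, gives $\PP(|\Delta_k(t)|>y)\le4e^{-cN_ky^2}$ with an absolute constant $c>0$. Since $N_ky^2\gtrsim L^3$, a union bound over a grid of mesh $N^{-10}$ in $[-\sqrt N,\sqrt N]$ finishes the proof.

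(ii) The norm is the supremum of $\operatorname{Re}\int u\Delta_k$ over a countable dense subset of the unit ball of $\mathbb L^2[-T,T]$. Its mean is at most $\sqrt{2T/N_k}$. Apply Theorem \ref{th:tools}(b) with $v=G$ (by \eqref{eq:planch}), $b=2\sqrt{2T}$ and $x=4L$. With probability at least $1-N^{-4}$, the norm is at most
\[
\sqrt{T/N_k}\,\Bigl(2\sqrt2+\sqrt{8GL/T}+16\sqrt2\,L/\sqrt{N_k}\Bigr)\le3\sqrt{T/N_k}.\qedhere
\]
\end{proof}

\end{document}
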